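# Near-Optimal Space for Stream Reasoning in Temporal Datalog over Finite Object Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner should report answers early and remember little. For temporal Datalog, the second goal has been pursued by deleting old facts or restricting the rules, with no guarantee relative to other ways of summarising a stream. We give such a guarantee for the whole language, including recursion towards both past and future, provided that objects come from a known finite set.

We construct one deterministic reasoner of minimal latency whose total space nearly matches the memory of the best reasoner for the query, even if that competitor is randomised, non-uniform and computes for free. The overhead is a factor polynomial in the size of the object grounding and the logarithm of the current time. Similar guarantees hold on average for every succinct random source, and on each individual stream against deterministic algorithms. A variant keeps exactly the minimum number of bits that a deterministic reasoner can keep between time points. These bounds concern space only. Over unbounded object domains, we show that no such deterministic reasoner exists.

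## 1 Introduction

Monitoring applications evaluate a standing query over data that never stops arriving. Rules are a convenient way to write such queries, but they obscure what has to be remembered. A new fact may trigger a computation that travels into the past, inspects old data and returns with an answer.

**Example 1.** While a network incident is open, relays report whether they are up. When it is closed, an operator lists the relays for which spares exist. An incident is flagged while open. It is also flagged on closing if the spares would have completed a route at some moment during it.

$$
\begin{aligned}
&\mathit{Spare}(x,t)\to \mathit{Lent}(x,t) && \mathit{Lent}(x,t+1)\wedge \mathit{Open}(t)\to \mathit{Lent}(x,t)\\
&\mathit{Lent}(x,t)\to \mathit{Ok}(x,t) && \mathit{Up}(x,t)\to \mathit{Ok}(x,t)\\
&\mathit{Src}(x)\wedge \mathit{Ok}(x,t)\to R(x,t) && R(x,t)\wedge \mathit{Link}(x,y)\wedge \mathit{Ok}(y,t)\to R(y,t)\\
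&R(x,t)\wedge \mathit{Dst}(x)\to \mathit{Hit}(t) && \mathit{Hit}(t)\wedge \mathit{Open}(t)\to \mathit{Hit}(t+1)\\
&\mathit{Hit}(t)\to \mathit{Flag}(t) && \mathit{Open}(t)\to \mathit{Flag}(t)
\end{aligned}
$$

Answers for $\mathit{Flag}$ never depend on later input, but no window over the input is long enough to compute them. If each relay is a route by itself, one bit of memory suffices. If the relays form a single path, exponentially many bits are needed (Example 2).

Ronca et al. (2018a) formalised the two duties of a reasoner for temporal Datalog. Their online algorithm releases answers once they are definitive, and deletes old input once it cannot matter. They showed that the deletion test is undecidable in general, and tractable in data complexity for a class of nonrecursive queries. Later work obtained decidable window problems for recursive queries by fixing the object domain (Ronca et al. 2018b; 2022).

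These results optimise one particular kind of memory, a suffix of the stream, possibly with its consequences. We address the question behind them: *can a general-purpose reasoner use about as little space as the best algorithm designed for the query at hand?*

Over a finite domain, the Myhill–Nerode construction identifies the least information that must be kept. That does not answer the question. Its direct implementations consult a whole representative history or an exponentially large table, and this space must be paid for too.

We show that the answer is nevertheless positive for every query, over any known finite set of objects. Let $N$ be the size of the object grounding, which is polynomial in the number of objects for a fixed query. After $n$ time points, call a factor *small* if it is polynomial in $N+\log n$.

- **A universal reasoner** (Theorem 2). One deterministic algorithm has total space within a small factor of the worst-case memory of every randomised, non-uniform reasoner. Without being told the source of the stream, it is also competitive on average, up to an additive term for the size of the source. On each individual stream it is competitive with every deterministic algorithm, counting that algorithm's code and workspace.
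- **A characterisation of memory** (Theorem 1). Up to a small factor, optimal memory is the largest number of independent yes/no questions that the future can ask about the past. Randomisation therefore saves at most a small factor.
- **Exact memory** (Theorems 3 and 4). A variant keeps exactly the deterministic minimum of bits between time points, and works in space larger by a small factor. Deciding whether a memory budget suffices up to a given time is PSpace-complete in data complexity.
- **The role of the domain** (Theorem 5). If streams may mention arbitrary objects, every deterministic general-purpose reasoner uses linear memory on some query that needs none.

Our space bounds are linear in the optimum. They remain informative when the optimum is, say, the square root of the stream length. They do not give fast algorithms, since running time may be exponential in the space used.

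The main idea is to store, in place of past facts, the outcomes of a few hypothetical futures. All other outcomes are reconstructed by an online learning algorithm, which we show can run in little more space than the stored list. Proofs are in the appendix.

## 2 Preliminaries

**Syntax and semantics.** We use the language of Ronca et al. (2018a). Predicates are extensional (EDB) or intensional. A rigid predicate has only object arguments, and a temporal predicate has one further argument for time. A time term is an integer, a variable $t$, or $t+k$ for an integer $k$. Numbers in programs and datasets are written in unary.

A query $Q$ consists of a finite set $\Pi_Q$ of safe negation-free rules and a temporal output predicate $P_Q$. Entailment is truth in the least model, with time ranging over $\mathbb Z$. Rules may be recursive, mention time points and have several time variables.

**Settings and histories.** A *setting* $I=\langle Q,O,B\rangle$ consists of a query, a set $B$ of rigid EDB facts over its predicates, and a finite set $O$ of objects containing those of $Q$ and $B$. Let $N\ge2$ be the total size of $I$, of the grounding of the object variables of $\Pi_Q$ over $O$, and of the list of all expressions $P(\mathbf o)$. Here $P$ is a predicate of $Q$, and $\mathbf o$ fills its object positions from $O$.

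A *slice* is a set of such expressions with $P$ temporal and EDB. We write $\Sigma$ for the set of slices. A *history* $v=a_0\cdots a_{n-1}\in\Sigma^n$ represents the dataset
$$D_v=B\cup\{P(\mathbf o,i):P(\mathbf o)\in a_i\}.$$
The set $\mathrm{Ans}(v)$ contains the pairs $(\mathbf o,\tau)$ with $\tau\ge0$ and $\Pi_Q\cup D_v\models P_Q(\mathbf o,\tau)$.

**Complexity.** Logarithms are binary. We write $p_n$ for a bound $(N+\log(n+2))^{O(1)}$. The constants are absolute, but may change between occurrences. We use the following standard facts.

- Query evaluation is PSpace-complete in data complexity (Chomicki and Imieliński 1988).
- Entailment in propositional linear temporal logic is in PSpace (Sistla and Clarke 1985).
- On inputs of length $L$, graph reachability and matrix rank over $\mathbb F_2$ are computable in space $O(\log^2L)$ (Savitch 1970; Mulmuley 1987). Iterated addition, subtraction, multiplication and comparison of integers take space $O(\log L)$.
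- Consider $j$ functions, each computable in space $S$, whose inputs and outputs have length at most $2^S$. Any bit of their composition is computable in space $O(jS)$, by recomputing intermediate bits on demand.

## 3 Stream Reasoning Problems

We first specify what must be output, and when. A *token* is a pair $(x,\tau)$ with $\tau\ge0$ and $x\in X$. The set $X$ consists of the object tuples for $P_Q$ and a symbol $\mathsf{end}$.

**Definition 1.** A time point $\tau<|v|$ is *definitive* for $v$ if $\mathrm{Ans}(vu)$ and $\mathrm{Ans}(v)$ have the same answers at $\tau$ for all $u\in\Sigma^*$. We consider two output disciplines.

- Under the *eager* discipline, $\mathrm{Due}(v)$ contains each $(\mathbf o,\tau)\in\mathrm{Ans}(v)$ with $\tau<|v|$.
- Under the *ordered* discipline, $\mathrm{Due}(v)$ contains the answers at $\tau$ and the token $(\mathsf{end},\tau)$, for each $\tau<|v|$ such that $0,\dots,\tau$ are all definitive.

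In both cases $\mathrm{Due}$ grows as the history is extended, and we put $\mathrm{New}(va)=\mathrm{Due}(va)\setminus\mathrm{Due}(v)$.

The ordered discipline is that of the online algorithm of Ronca et al. (2018a), with updates restricted to $O$. By their Proposition 1, this restriction does not affect definitiveness as long as some object of $O$ is unused. From now on, a setting includes a choice of discipline.

We give competing reasoners generous powers.

**Definition 2.** A *device* has a binary string as its state, initially empty. On receiving the $n$-th slice, it chooses a new state and a set of output tokens by an arbitrary function of $n$, its state and the slice. It is a *reasoner* if it outputs $\mathrm{New}(w)$ at the last step of every nonempty history $w$.

A *randomised reasoner* is a probability distribution over devices with the following property. For each nonempty $w$ and each token $e$, with probability at least $2/3$, the last output on $w$ agrees with $\mathrm{New}(w)$ about $e$.

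Let $m_n$ be the least $m$ such that some reasoner has at most $2^m$ reachable states after $n$ slices. Define $r_n$ likewise for randomised reasoners, imposing the bound on each device.

Thus competitors pay nothing for computation, code, random bits or the clock. Our own algorithms pay for workspace.

An *algorithm* is a deterministic Turing machine with a binary work tape, a write-only output, and read-only access to $I$, to $n$ in binary and to the current slice. Its *space at step $n$* counts all work cells used while processing the $n$-th slice, including those kept from before.

**Definition 3.** A *question* is a pair $(u,e)$, with $u\in\Sigma^+$ and $e$ a token. The *reply* of a history $v$ is $1$ if $e\in\mathrm{New}(vu)$, and $0$ otherwise. Histories of equal length are *equivalent* if they give the same reply to every question.

Let $M_n$ be the number of equivalence classes in $\Sigma^n$. Let $d_n$ be the largest $d$ such that some $d$ questions receive all $2^d$ combinations of replies from histories in $\Sigma^n$.

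**Proposition 1.** $m_n=\lceil\log M_n\rceil$.

**Example 2.** In Example 1, let $k\ge2$ relays form a path from the source to the destination. Consider histories in which the incident is always open, no spares are listed, and each slice reports either no relays or exactly $\lfloor k/2\rfloor$ relays as up.

For a set $Y$ of $\lfloor k/2\rfloor$ relays, close the incident with spares for all relays outside $Y$. The closing time is flagged exactly when $Y$ was reported earlier. Hence $d_n\ge\binom{k}{\lfloor k/2\rfloor}$ once $n$ is at least this large.

One might hope to save memory by postponing output. Call a device *complete* if, on every infinite stream, it outputs each answer exactly once and nothing else, and never outputs $(\mathbf o,\tau)$ before reading the slice at $\tau$.

**Proposition 2.** If two histories of equal length lead a complete device to the same state, they are equivalent under the eager discipline.

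So every deterministic complete device can be made eager without changing its states. Waiting cannot reduce its memory.

For average-case bounds we also need a model of the input.

**Definition 4.** A *weighting of size $c$* is a program of at most $c$ bits that computes integers $w_i(q,a,q')\in[0,2^c]$ in at most $c$ work cells. Its read-only input consists of $I$, a time $i$, a slice $a$ and states $q,q'\in\{0,1\}^c$. The *weight* of $a_0\cdots a_{n-1}$ is
$$\sum_{q_1,\dots,q_n}\ \prod_{i<n}w_i(q_i,a_i,q_{i+1}),\qquad q_0=0^c .$$
The weighting is a *source* if $\sum_{a,q'}w_i(q,a,q')=2^c$ for all $i$ and $q$.

After normalisation, a source is a hidden Markov process. It may vary with time and have exponentially many states.

Finally, we define a counterpart of the window size problem that allows any representation of the past.

**Definition 5.** An instance of MEMORY consists of a setting, a number $m$ in unary and a horizon $T$ in binary. It is positive if $m_n\le m$ for all $n\le T$.

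## 4 Space Complexity of Stream Reasoning

Fix a setting $I$. All constructions below are uniform in $I$.

### 4.1 Profiles

There are infinitely many questions. Our first task is to replace them by a finite set of tests with short names.

Let $\Gamma=\Sigma\times(X\cup\{\bot\})$ be the alphabet of marked slices. For a token $e=(x,\tau)$ with $\tau<|w|$, the word $w^e$ marks position $\tau$ of $w$ with $x$, and all other positions with $\bot$. The word $w^\bot$ has $\bot$ everywhere. Define $F(w^e)=1$ if $e\in\mathrm{New}(w)$, and let $F$ be $0$ on all other words over $\Gamma$.

Information may travel back and forth in time, but only polynomially many facts can cross any one boundary between time points. This gives the following lemma.

**Lemma 1.** For some $\kappa=N^{O(1)}$ there is a nondeterministic automaton over $\Gamma$ with states $\{0,1\}^\kappa$ and disjoint final sets $Z_0,Z_1$, such that:

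1. every word $z$ labels exactly one path from an initial state to $Z_0\cup Z_1$, and this path ends in $Z_{F(z)}$;
2. its transitions, initial states and final sets are decidable in space $N^{O(1)}$.

Because the path is unique, $F$ can be evaluated by counting paths. Linear algebra then supplies a set of futures that determines all others.

**Lemma 2.** There are words $z_1,\dots,z_L\in\Gamma^+$, including all one-letter words, whose number and lengths are at most $2^{N^{O(1)}}$, with the following property. For each $z\in\Gamma^+$ there is a set $J(z)$ such that
$$F(yz)=\bigoplus_{j\in J(z)}F(yz_j)\qquad\text{for all }y\in\Gamma^* .$$
The letters of $z_j$, and membership in $J(bz_j)$ for $b\in\Gamma$, are computable in space $N^{O(1)}$.

**Definition 6.** A *test at time $n$* is a pair $(e,j)$, where $1\le j\le L$ and $e$ is either $\bot$ or a token with time below $n$. Let $T_n$ be the set of these tests. The *profile* of $v\in\Sigma^n$ is the function
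$$\rho_v(e,j)=F(v^ez_j).$$
Let $C_n$ be the set of profiles of histories of length $n$.

A test has a name of $p_n$ bits. A profile is generally too large to store, but it can be updated one entry at a time.

**Lemma 3.**

1. As a function of $v\in\Sigma^n$, each test is either identically zero or the reply to a fixed question.
2. Histories of length $n$ are equivalent exactly when their profiles coincide. Thus $|C_n|=M_n$.
3. Given a slice $a$ and a subroutine for $\rho_v$, one can list $\mathrm{New}(va)$ and compute any entry of $\rho_{va}$ in additional space $p_n$.

### 4.2 Randomised Reasoners

The short names of tests limit what randomisation can achieve.

**Theorem 1.** For every setting and every $n$,
$$d_n/13\ \le\ r_n\ \le\ m_n\ \le\ d_n\,p_n .$$

The argument of Example 2 is therefore a complete method for memory lower bounds, up to the factor $p_n$. There is also an average-case bound.

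**Lemma 4.** Let $v$ have any distribution on $\Sigma^n$. If the state of a randomised reasoner after $v$ has expected length $\lambda$, then the entropy of $\rho_v$ is at most $(\lambda+1)p_n$.

### 4.3 Compressing Profiles

A *sample* is a list of pairs $(\theta,b)\in T_n\times\{0,1\}$. A history *agrees* with the sample if its profile has value $b$ at $\theta$ for each listed pair. Given a weighting, let $W_n(\sigma)$ be the total weight of the histories in $\Sigma^n$ that agree with $\sigma$.

**Lemma 5.** For a weighting of size $c$ and a sample $\sigma$ of length $k$, any bit of $W_n(\sigma)$ is computable in space $(k+c+1)p_n$.

Giving every history weight one takes a weighting of constant size. We can therefore count the histories agreeing with a sample without ever writing one down.

To reconstruct a profile from a sample, we use the learning algorithm of Littlestone (1988). For $C\subseteq C_n$, let $C[\sigma]$ be the set of members of $C$ that agree with $\sigma$. The *Littlestone dimension* is defined as follows.

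- The empty class has dimension $-1$, and every other class has dimension at least $0$.
- For $k\ge0$, we have $\dim C\ge k+1$ exactly when, for some $\theta$, both $C[(\theta,0)]$ and $C[(\theta,1)]$ have dimension at least $k$.

Put $\ell_n=\dim C_n$. A class of dimension $k\ge 0$ has at least $2^k$ members, so $\ell_n\le m_n$. Define $h_\sigma(\theta)$ to be the bit $b$ maximising $\dim C_n[\sigma,(\theta,b)]$, with ties resolved to $0$.

**Lemma 6.**

1. If $C_n[\sigma]\ne\emptyset$ and $b\ne h_\sigma(\theta)$, then $\dim C_n[\sigma,(\theta,b)]<\dim C_n[\sigma]$.
2. Every profile in $C_n$ equals $h_\sigma$ for a sample of length at most $\ell_n$.
3. The number $\ell_n$, and $h_\sigma(\theta)$ for $|\sigma|\le\ell_n+1$, are computable in space $(\ell_n+1)p_n$.

We measure the cost of a profile by description length and decoding space together. Fix a universal machine with linear space overhead. A program *computes $\rho_v$ with cost $k$* if it has at most $k$ bits and, on read-only input $(I,|v|,\theta)$, returns $\rho_v(\theta)$ within $k$ work cells for every test $\theta$. Let $K(v)$ be the least such $k$.

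**Lemma 7.** Let $v\in\Sigma^n$.

1. $K(v)\le(m_n+1)p_n$.
2. If a weighting of size $c$ gives the class of $v$ a fraction $\mu>0$ of the total weight of $\Sigma^n$, then $K(v)\le(c+\log(1/\mu)+1)p_n$.

### 4.4 The Universal Reasoner

Our reasoner keeps a cheapest program for the current profile. The history $v$ is used only to describe the algorithm and is never stored. Lines 4 and 6 access it through $\pi$ and Lemma 3.

> **Algorithm 1: Universal Stream Reasoner**
> Parameter: setting $I$
>
> 1. $\pi:=$ a cheapest program for the profile of the empty history
> 2. **loop**, with $v$ denoting the history so far
> 3. &emsp;receive the next slice $a$
> 4. &emsp;output $\mathrm{New}(va)$
> 5. &emsp;**for** $k=1,2,\dots$ and each program $\pi'$ of at most $k$ bits
> 6. &emsp;&emsp;**if** $\pi'$ computes $\rho_{va}$ with cost $k$ **then** set $\pi:=\pi'$ and go to line 2

The search benefits from every bound in Lemma 7 at once, without knowing which weighting is relevant. This yields our main result.

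**Theorem 2.** For every setting, Algorithm 1 is a reasoner. Its space at step $n$ satisfies all of the following.

1. *Worst case.* On every history it is at most $(r_{n-1}+r_n+1)\,p_n$.
2. *Average case.* Draw the stream from any source of size $c$. Take any randomised reasoner, and let $\lambda_i$ be the expected length of its state after $i$ slices. Then the expected space of Algorithm 1 is at most $(\lambda_{n-1}+\lambda_n+c+1)\,p_n$.
3. *Individual streams.* Take any deterministic algorithm that is a reasoner for $I$, and any $w\in\Sigma^n$. If its code has at most $s$ bits and it uses at most $s$ cells throughout its run on $w$, then the space of Algorithm 1 at step $n$ on $w$ is at most $(s+1)\,p_n$.

By Proposition 2, the eager version has the same guarantees against deterministic complete competitors of any latency.

**Corollary 1.** Fix a query and a discipline. The following are equivalent, where each bound is required for all finite $O$, all $B$ and all $n$.

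1. Some deterministic algorithm is a reasoner with total space polynomial in $|O|+\log n$.
2. The randomised memory $r_n$ is polynomially bounded in $|O|+\log n$.
3. The number $d_n$ is polynomially bounded in $|O|+\log n$.

### 4.5 Exact Memory

Between steps, the factor $p_n$ can be removed entirely by numbering the profiles consecutively. The obstacle is that $h_\sigma$ need not be the profile of any history. Checking this directly would impose $|T_n|$ constraints, far too many for Lemma 5. We instead count by subtraction, in a recursion whose depth is bounded by the Littlestone dimension.

**Lemma 8.** Given a subroutine for $g:T_n\to\{0,1\}$, one can decide whether $g\in C_n$ in additional space $(\ell_n+1)p_n$.

**Theorem 3.** There is a deterministic algorithm that is a reasoner for every setting, keeps exactly $m_n$ bits after step $n$, and has space $(m_{n-1}+m_n+1)p_n$ at step $n$.

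The same numbering computes the optimum.

**Theorem 4.** MEMORY is in PSpace for every fixed query, and is PSpace-hard for some fixed query.

### 4.6 Unbounded Domains

Now allow slices to be arbitrary finite sets of facts over an infinite supply of objects. Definition 1 applies unchanged, but no analogue of Theorem 2 holds.

**Theorem 5.** Consider a deterministic algorithm that, given any query, is a reasoner on all such streams. There is a query whose answers at each time depend only on the slice at that time, but on which the algorithm reaches at least $2^n$ different configurations after $n$ slices, for every $n$. This happens already on histories that mention no objects.

## 5 Related Work

The closest work is that of Ronca et al. (2018a), who introduced the definitive time point, forgetting, delay and window size problems. Ronca et al. (2018b) keep derived facts for forward-propagating queries. They show that window validity is undecidable in general and ExpSpace-complete over a fixed object domain. Ronca et al. (2022) develop the design-time analysis further.

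We adopt their finite-domain assumption, but compare against all representations of the past. For forward-propagating queries, their materialisation already takes space polynomial in $N$, so only our exact results add anything there. Theorem 2 matters for queries outside that fragment.

Chomicki (1995) gave bounded history encodings for past temporal logic, and Toman (2001) studied the expiration of historical data. Arasu et al. (2004) characterised bounded-memory evaluation for a class of conjunctive stream queries. Cruz-Filipe, Gaspar and Nunes (2019) maintain answers that are conditional on future facts. In runtime verification, Aceto et al. (2019) determine worst-case costs of determinising monitors. To our knowledge, none of these works provides a general evaluator competitive with the best one for each query.

Several of our tools are borrowed.

- Lemma 1 uses crossing sequences (Hennie 1965) and the critical update idea of Ronca et al. (2018a). Geffert and Okhotin (2014) give a related nondeterministic simulation of two-way alternating automata.
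- Spanning sets of words go back to Schützenberger (1961). Describing a state by the outcomes of future tests is the idea behind predictive state representations (Littman, Sutton and Singh 2001).
- The lower bound in Theorem 1 is the VC-dimension bound of Kremer, Nisan and Ron (1999). Its combination with Sauer's lemma is known in one-way communication complexity; see Aaronson (2005), who also encodes messages as lists of corrections to a predictor. There the loss is the length of the receiver's input, which for streams is unbounded.
- Parts 1 and 2 of Lemma 6, and the halving argument in Lemma 7, are standard mistake bounds (Littlestone 1988). Their use for compression follows Floyd and Warmuth (1995).
- The search over programs is in the spirit of Levin (1973).

These compression arguments bound the length of a description. Our contribution is to show that, for temporal Datalog, the description can also be decoded, validated and updated in space close to its length, without access to the history.

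## 6 Conclusion and Future Work

Over a known finite object domain, one deterministic algorithm evaluates every temporal Datalog query with minimal latency and near-optimal space. No restriction on recursion or on the direction of rules is needed. Over unbounded domains, a deterministic algorithm with this guarantee does not exist.

Three questions remain. Can the multiplicative factor $p_n$ in the workspace bound be replaced by an additive term? For which fragments can near-optimal space be combined with fast updates? And which fragments admit a competitive reasoner over unbounded domains?

## A Proofs for Section 3

**Proof of Proposition 1.** The state of a reasoner determines all replies, so inequivalent histories need different states. Conversely, the class of $v$ and the slice $a$ determine both $\mathrm{New}(va)$ and the class of $va$. The classes can therefore serve as states. ∎

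**Proof of Proposition 2.** Let $|v|=n$, and let $P$ be the set of answers output while reading $v$. All have time below $n$. Since $v$ may be followed by empty slices forever, $P\subseteq\mathrm{Ans}(v)$.

Let $E(u)$ be the set output after $v$ when the stream continues with $u$ and then with empty slices forever. This set depends only on $u$, $n$ and the state. Completeness gives $E(u)=\mathrm{Ans}(vu)\setminus P$.

An answer with time below $n$ is in $\mathrm{Due}(vu)\setminus\mathrm{Due}(v)$ exactly when it is in $E(u)\setminus E(\varepsilon)$. An answer with time in $[n,n+|u|)$ is in that set exactly when it is in $E(u)$. Thus the state determines $\mathrm{Due}(vu)\setminus\mathrm{Due}(v)$ for all $u$, and hence all replies. ∎

## B Proofs for Section 4.1

**Proof of Lemma 1.** We normalise the program, evaluate it with few crossings of each boundary, and pass to crossing sequences.

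*Normal form.* Ground the object variables over $O$. Treat facts of $B$ as rules with empty bodies, and each predicate together with its object arguments as one symbol.

We convert the result to a program over a set $V$ of unary temporal predicates. It has the single fact $\mathit{zero}(0)$, *local* rules $p_1(t)\wedge\dots\wedge p_k(t)\to q(t)$, and *shifts* $p(t)\to q(t\pm1)$. A predicate is made *global* by adding both shifts from it to itself, so that it holds everywhere or nowhere. Transform the original rules as follows.

1. For each time point $c$ in the program, define by a chain of shifts from $\mathit{zero}$ a predicate $\mathit{at}_c$ true exactly at $c$. Replace each occurrence of $c$ by a fresh variable $t'$, and add $\mathit{at}_c(t')$ to the body.
2. Make all rigid symbols global. In each rule, let $t$ be the head variable. If the head is rigid, take a fresh $t$ and add $\mathit{zero}(t)$ to the body. Give the rigid atoms of the rule the argument $t$.
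3. For each other variable $t'$, move the body atoms containing it into a separate rule with head $g(t')$, for a new global predicate $g$. Put $g(t)$ in their place.
4. In each rule, shift the variable so that the head has offset zero. Replace body atoms with nonzero offsets by shifted copies of their predicates, defined by chains of shifts.

These steps preserve the entailed facts over the original predicates. Since numbers are unary, the result has size $N^{O(1)}$.

*Two least models.* Let $w$ have length $n\ge1$, and let $b$ be the empty slice or the full slice. Let $\mathcal M(w,b)$ be the least model with input $w$ at times $0,\dots,n-1$, input $b$ at all later times, and no input at negative times.

The model $\mathcal M(w,\emptyset)$ gives $\mathrm{Ans}(w)$. Since entailment is monotone and derivations are finite, $\mathcal M(w,\mathrm{full})$ gives $\bigcup_u\mathrm{Ans}(wu)$. Thus $\tau$ is definitive exactly when the two models have the same answers at $\tau$.

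*Computing a model.* Use cells $-1,0,\dots,n$. The end cells represent $(-\infty,-1]$ and $[n,\infty)$, and every other cell represents one time point.

For $Y\subseteq V$, let $\mathrm{cl}_i(Y)$ contain the predicates entailed at time $i$ by the facts $Y$ at $i$, the input facts in the cell, and the rule instances lying inside the cell. The fact $\mathit{zero}(0)$ belongs to cell $0$. For an inner cell, this is propositional Horn closure. For an end cell, it is an entailment problem in linear temporal logic, with time reversed for the left cell. So it is computable in space $N^{O(1)}$.

Each cell stores a set $Y_i$ and the last message it sent left, both initially empty. Its *left message* and *right message* are the sets obtained from $Y_i$ by one backward or forward shift. A head starts in cell $-1$, carrying the empty message. On entering cell $i$ with message $Y$, it does the following.

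1. It sets $Y_i:=\mathrm{cl}_i(Y_i\cup Y)$.
2. If $i\ge0$ and the left message differs from the last one sent, it carries that message left.
3. Otherwise it carries the right message right, or stops if $i=n$.

Messages crossing a boundary leftwards are nonempty and strictly increasing. Crossings alternate in direction, so each boundary is crossed at most $2|V|+1$ times. The walk therefore stops, in cell $n$.

Every stored predicate is entailed. At the last visit to a cell, its current left message has already been delivered, and its current right message is then delivered, whenever the respective neighbour exists. Hence all shifts across boundaries are satisfied at the end. Each $Y_i$ is also closed, so the least models inside the cells combine into a model on $\mathbb Z$. It follows that $Y_i$ is exactly the content of $\mathcal M(w,b)$ at time $i$.

*Computing $F$.* A deterministic machine on a marked word between two end markers proceeds as follows. It checks that exactly one position has a mark from $X$, and flags the first and last positions. It runs the walk for both choices of $b$, on $w$ and on $w$ without its last slice. The last two walks are skipped if $|w|=1$, since $\mathrm{Due}(\varepsilon)=\emptyset$. A final left-to-right pass over the stored sets determines $F$.

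The machine always halts on the right marker. Its states and cell contents have $N^{O(1)}$ bits, each move is computable in space $N^{O(1)}$, and it crosses each boundary $N^{O(1)}$ times.

*The automaton.* Its states encode sequences of machine states, of odd length up to the crossing bound. Given a letter and sequences for its left and right boundaries, *replay* its cell as follows. Enter from the left in the first state of the left sequence. At each exit, require the machine state to be the next unused element on that side, and re-enter from that side in the element after it. The replay succeeds if it ends with an exit to the right at which both sequences are used up.

Successful replays define the transitions. Initial states are defined by replaying the left marker from the machine's start state. The set $Z_b$ contains the sequences on which the replay of the right marker uses every element and halts with result $b$. All these conditions are decidable in space $N^{O(1)}$.

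The actual run supplies a path to $Z_{F(z)}$. Conversely, take any path from an initial to a final state. By induction on moves, the actual run follows its replays, so the actual crossing sequences are prefixes of those on the path. When the run halts, the rightmost sequence is used up. If the sequence to the right of a cell is used up, the replay of that cell is complete, so its left sequence is used up too. By induction from right to left, the path is that of the actual run. ∎

**Proof of Lemma 2.** Let $A_y$ be the transition matrix of the word $y$ over $\mathbb F_2$. By Lemma 1, $F(y)=\alpha^{\mathsf T}A_y\beta$, where $\alpha$ and $\beta$ indicate the initial states and $Z_1$.

Let $S_i$ be the span of the matrices $A_y$ with $|y|\le i$. If $S_i=S_{i+1}$, the sequence is constant from then on. Dimensions are at most $2^{2\kappa}$, so $S_{2^{2\kappa}}$ contains every $A_y$.

Let $U_0$ list $\varepsilon$ and then all letters. To obtain $U_{i+1}$, list all concatenations of two words of $U_i$, beginning with $\varepsilon\varepsilon$. Delete every word whose matrix lies in the span of the earlier ones. Inductively, $U_i$ contains $\varepsilon$, its words have length at most $2^i$, and its matrices span $S_{2^i}$. For $i\ge1$ they form a basis.

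Let $z_1,\dots,z_L$ be the words $by$ with $b\in\Gamma$ and $y\in U_{2\kappa}$. Given $z=bz'$, expand $A_{z'}$ in the basis. Let $J(z)$ index the words $by$ for which $A_y$ occurs in the expansion. Then $A_z=\sum_{j\in J(z)}A_{z_j}$, which gives the identity.

Each list, together with its matrices, has size $2^{N^{O(1)}}$. It is obtained from the previous one by matrix products and rank tests, in space $N^{O(1)}$. Composing the $2\kappa$ stages still takes space $N^{O(1)}$. Finally, a basis matrix occurs in the expansion of $A_{z_j}$ exactly when $A_{z_j}$ is outside the span of the other basis matrices. This is another rank test. ∎

**Proof of Lemma 3.** The number of positions of $v^ez_j$ marked from $X$ does not depend on $v$. If it is one, $F(v^ez_j)$ is the reply to a fixed question. Otherwise it is zero. This proves part 1, and shows that equivalent histories have equal profiles.

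Conversely, consider a question $(u,e)$. If $e$ has time at least $n+|u|$, the reply is always zero. Otherwise the reply has the form $F(v^{e'}z)$, with $e'$ and $z\in\Gamma^+$ independent of $v$. By Lemma 2 it is determined by $\rho_v$. This proves part 2.

For part 3, let $e$ be $\bot$ or a token with time at most $n$. Write $(va)^e=v^{e'}b$. Here $(e',b)=(\bot,(a,x))$ if $e=(x,n)$, and $(e',b)=(e,(a,\bot))$ otherwise. Then
$$\rho_{va}(e,j)=\bigoplus_{i\in J(bz_j)}\rho_v(e',i).$$
A token $e$ belongs to $\mathrm{New}(va)$ exactly when $F(v^{e'}b)=1$. This is an entry of $\rho_v$, because $b$ is one of the $z_i$. Both computations take additional space $p_n$. ∎

## C Proofs for Section 4.2

**Proof of Theorem 1.** Take $d=d_n$ questions, and a history realising each vector of replies. Choose the vector $Y\in\{0,1\}^d$ uniformly. Independently choose a device $R$ from a randomised reasoner attaining $r_n$, and let $S$ be its state after the history for $Y$.

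From $R$ and $S$, each $Y_i$ can be predicted with error at most $1/3$. Fano's inequality gives $H(Y_i\mid R,S)\le H_2(1/3)<12/13$, where $H_2$ is binary entropy. Hence
$$r_n\ \ge\ H(S\mid R)\ \ge\ d-H(Y\mid R,S)\ \ge\ d/13 .$$
The inequality $r_n\le m_n$ is immediate.

Sauer's lemma (Sauer 1972) states that a class of Boolean functions on $k$ points has at most $(k+1)^d$ members if no $d+1$ points receive all combinations of values. By Lemma 3(1), this applies to $C_n$ with $d=d_n$. Therefore $m_n\le d_n\lceil\log(|T_n|+1)\rceil\le d_np_n$. ∎

**Proof of Lemma 4.** Run $k$ independent copies of the reasoner on $v$. By Lemma 3(1), each entry of $\rho_v$ can be estimated by a majority vote, using only the devices and their states. By Hoeffding's inequality, some $k=O(\log|T_n|)$ makes the error on each entry at most $|T_n|^{-2}$. The whole profile is then recovered with error at most $1/|T_n|$.

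There are at most $2^{|T_n|}$ profiles. By Fano's inequality, the entropy of $\rho_v$ given the devices and states is at most $2$.

Binary strings have a prefix-free encoding of length $2j+1$ for strings of length $j$. Each state therefore has entropy at most $2\lambda+1$. Since the devices are independent of $v$,
$$H(\rho_v)\le k(2\lambda+1)+2\le(\lambda+1)p_n. \qquad ∎$$

## D Proofs for Section 4.3

**Proof of Lemma 5.** Let $\sigma$ consist of the pairs $((e_l,j_l),b_l)$ for $1\le l\le k$. Take the product of the weighting with $k$ copies of the automaton. Its states $(q,s_1,\dots,s_k)$ have $D=c+k\kappa$ bits.

For each position $i<n$, define an integer matrix. Its entry from $(q,\mathbf s)$ to $(q',\mathbf s')$ is the sum of $w_i(q,a,q')$ over those slices $a$ on which every copy $l$ can move from $s_l$ to $s'_l$. Copy $l$ reads $a$ with the mark that $e_l$ prescribes at position $i$.

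The initial vector indicates that $q=0^c$ and all $s_l$ are initial. The final vector indicates that, for every $l$, some path labelled $z_{j_l}$ leads from $s_l$ to $Z_{b_l}$. Each such condition is a reachability problem on a graph of size $2^{N^{O(1)}}$, and is decidable in space $N^{O(1)}$.

By uniqueness of paths, a history contributes its weight exactly once to the resulting product if it agrees with $\sigma$, and contributes nothing otherwise. So the product is $W_n(\sigma)$.

Multiply along a balanced binary tree of depth $O(\log(n+2))$. Entries have $O((n+1)(D+N))$ bits. The logarithm of the size of each level is therefore $O(D+\log N+\log(n+2))$, and each level is computable from the previous one in that much space. Entries of the original matrices take space $(k+c+1)p_n$. Composing the levels gives the bound. ∎

**Proof of Lemma 6.** For part 1, let $j=\dim C_n[\sigma,(\theta,b)]$. The case $j=-1$ is clear. Otherwise, since $b\ne h_\sigma(\theta)$, the restriction to the opposite bit also has dimension at least $j$. Hence $\dim C_n[\sigma]\ge j+1$.

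For part 2, fix $\rho\in C_n$ and begin with the empty sample. While $h_\sigma(\theta)\ne\rho(\theta)$ for some $\theta$, append $(\theta,\rho(\theta))$. The restricted class always contains $\rho$, and its dimension falls at each step. So there are at most $\ell_n$ steps.

For part 3, decide $\dim C_n[\sigma]\ge j$ by following the recursive definition. Each of the $j$ levels stores one test and one bit. At the bottom, Lemma 5 decides whether any history agrees with a sample of length $|\sigma|+j$. This takes space $(|\sigma|+j+1)p_n$. Trying $j=0,1,\dots$ finds the dimension without going beyond $\ell_n+1$. ∎

**Proof of Lemma 7.** For part 1, use a program containing the sample from Lemma 6(2) and the decoder from Lemma 6(3). Both its length and its space are at most $(\ell_n+1)p_n$.

For part 2, let $g_\sigma(\theta)$ be the bit $b$ maximising $W_n(\sigma,(\theta,b))$, with ties resolved to $0$. Begin with the empty sample. While $g_\sigma(\theta)\ne\rho_v(\theta)$ for some $\theta$, append $(\theta,\rho_v(\theta))$.

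Each step at least halves $W_n(\sigma)$, which never falls below the weight of the class of $v$. So $g_\sigma=\rho_v$ after at most $\log(1/\mu)$ steps. A program containing $\sigma$ and the weighting evaluates $g_\sigma$ by Lemma 5, with the stated cost. ∎

## E Proofs for Section 4.4

**Proof of Theorem 2.** The profile of the empty history can be evaluated in space $p_0$ by Lemma 5, so line 1 takes space $p_0$.

In line 6, run the candidate on every test and compare its value with that supplied by Lemma 3(3). Abort a run if it exceeds $k$ cells, or if its length exceeds the number of its possible configurations. The counter needs $O(k)+p_n$ bits. The search stops at $k=K(va)$. Inductively, $\pi$ computes the current profile, and the output is correct by Lemma 3(3). For $|va|=n$, the space used is
$$O\bigl(K(v)+K(va)\bigr)+p_n. \tag{1}$$

*Part 1.* Lemma 7(1) and Theorem 1 give $K(y)\le(r_i+1)p_i$ for every $y\in\Sigma^i$. Substitute this into (1).

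*Part 2.* Let $y$ be the first $i$ slices produced by the source. The probability $\mu$ of its class is that class's fraction of the total weight. The expectation of $\log(1/\mu)$ is $H(\rho_y)$. Lemmas 7(2) and 4 give
$$\mathbb E\,K(y)\le(c+H(\rho_y)+1)p_i\le(c+\lambda_i+1)p_i .$$
Take expectations in (1).

*Part 3.* Let $y$ be a prefix of $w$ of length $i\ge1$. Let $\gamma$ be the competitor's configuration after $y$. Encode configurations between steps by strings of a fixed length, with the initial configuration encoded by zeros.

Define $w_j(q,a,q')=1$ if the competitor moves from $q$ to $q'$ on slice $a$ at time $j$ within $s$ cells, and additionally $q'=\gamma$ when $j=i-1$. All other weights are zero. A program containing the competitor's code, $s$, $i$ and $\gamma$ computes these weights by simulation, using a counter to detect loops. After padding the states, this is a weighting of size $O(s)+p_i$.

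The history $y$ has positive weight. Every history of length $i$ with positive weight leads to $\gamma$, and is therefore equivalent to $y$. Lemma 7(2), with $\mu=1$, gives $K(y)\le(s+1)p_i$. Together with $K(\varepsilon)\le p_0$ and (1), this proves the claim. ∎

**Proof of Corollary 1.** Condition 1 implies condition 2 by taking configurations as states. Conditions 2 and 3 are equivalent by Theorem 1. Condition 2 implies condition 1 by Theorem 2(1). ∎

## F Proofs for Section 4.5

**Proof of Lemma 8.** Number the tests $0,\dots,|T_n|-1$, and give every history weight one. Let $f(\sigma,j)$ count the histories that agree with $\sigma$ and whose profiles agree with $g$ on all tests below $j$. We must decide whether $f(\varepsilon,|T_n|)>0$. Evaluate $f$ by the first applicable case.

1. If $C_n[\sigma]=\emptyset$, then $f(\sigma,j)=0$.
2. If $g(\theta)\ne h_\sigma(\theta)$ for some $\theta<j$, take the first such $\theta$. The constraint $(\theta,g(\theta))$ is already required, so
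$$f(\sigma,j)=f\bigl(\sigma\cdot(\theta,g(\theta)),\,j\bigr).$$
3. Otherwise $g$ and $h_\sigma$ agree below $j$. Classify the unwanted histories by their first disagreement with $g$. This gives
$$f(\sigma,j)=W_n(\sigma)-\sum_{\theta<j}f\bigl(\sigma\cdot(\theta,1-g(\theta)),\,\theta\bigr).$$

In every recursive call, the appended bit differs from $h_\sigma(\theta)$. By Lemma 6(1), the dimension falls. Hence the recursion has depth at most $\ell_n+1$, and all samples have at most that length.

Every value of $f$ is at most $2^{nN}$. Compute its bits on demand. Each level stores one appended pair, its bound $j$, and the work tape of a logarithmic-space arithmetic routine. This is $p_n$ bits per level. The subroutines for $W_n$ and $h_\sigma$ do not call $f$, so they share one work area of size $(\ell_n+1)p_n$. ∎

**Proof of Theorem 3.** Order the samples of length at most $\ell_n$, first by length and then lexicographically. Call $\sigma$ *principal* if $h_\sigma\in C_n$ and no earlier sample defines the same function. By Lemmas 6(3) and 8, this is decidable in space $(\ell_n+1)p_n$. By Lemma 6(2), there are exactly $M_n$ principal samples, one for each profile.

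The algorithm stores the rank of the principal sample for the current profile, using $\lceil\log M_n\rceil=m_n$ bits.

On receiving a slice $a$, it recovers that sample by enumeration, and so obtains a subroutine for $\rho_v$. Lemma 3(3) supplies the output and a subroutine for $\rho_{va}$. The algorithm then enumerates the principal samples for the new length until it finds the one defining $\rho_{va}$, and stores its rank. Only the two consecutive lengths are involved, which gives the space bound. ∎

**Proof of Theorem 4.** For each $n\le T$, test whether $\dim C_n\ge m+1$, as in the proof of Lemma 6. If so, reject, since $M_n>2^m$. Otherwise $\ell_n\le m$, and we count the principal samples and reject if there are more than $2^m$. This takes space $(m+1)p_T$.

For hardness, fix a query $Q_0$ with PSpace-hard evaluation. We may assume it is temporal, by copying rigid answers to time $0$. Take a dataset $D$ and a candidate answer $(\mathbf o,\tau)$. Introduce an object $c_i$ for each integer in the smallest interval containing $0$, $\tau$ and all times in $D$.

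Let $B$ contain the rigid facts of $D$, together with $\mathit{Zero}(c_0)$, $\mathit{Goal}(\mathbf o,c_\tau)$, all facts $\mathit{Next}(c_i,c_{i+1})$, and $P^r(\mathbf b,c_i)$ for each $P(\mathbf b,i)\in D$. Make the temporal EDB predicates $P$ of $Q_0$ intensional, and add these rules, where $A$ is a new EDB predicate:

$$
\begin{aligned}
&\mathit{Zero}(y)\to\mathit{At}(y,0) && P^r(\mathbf x,y)\wedge\mathit{At}(y,t)\to P(\mathbf x,t)\\
&\mathit{At}(y,t)\wedge\mathit{Next}(y,y')\to\mathit{At}(y',t+1) && \mathit{At}(y',t)\wedge\mathit{Next}(y,y')\to\mathit{At}(y,t-1)\\
&P_{Q_0}(\mathbf x,t)\wedge\mathit{Goal}(\mathbf x,y)\wedge\mathit{At}(y,t)\to\mathit{Yes} && \mathit{Yes}\wedge A(t)\to\mathit{Out}(t+1)
\end{aligned}
$$

This is a fixed query with output predicate $\mathit{Out}$. Let $O$ contain the objects in it and in $B$.

If the candidate is not an answer to $Q_0$, the new query never has answers, and $M_1=1$. Otherwise, the output at time $1$ reveals whether $A(0)$ held, and $M_1=2$. Thus MEMORY with $m=0$ and $T=1$ expresses the complement of the evaluation problem. ∎

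## G Proofs for Section 4.6

**Proof of Theorem 5.** Containment of Boolean Datalog queries is undecidable (Shmueli 1993). We may assume that all rule bodies are nonempty. Non-containment is recursively enumerable, so containment is not.

Given such queries $Q_1,Q_2$, rename their intensional predicates apart and add the argument $t$ to every atom. Their goals $G_1(t),G_2(t)$ then evaluate the two queries on the slice at $t$. Add the following rules over new predicates, with output predicate $\mathit{Out}$:

$$
\begin{aligned}
&\mathit{Edge}(x,y,t)\to E(x,y,t) && E(x,y,t+1)\wedge\mathit{Open}(t)\to E(x,y,t)\\
&\mathit{Last}(x,t)\to L(x,t) && L(x,t+1)\wedge\mathit{Open}(t)\to L(x,t)\\
&\mathit{First}(x,t)\to R(x,t) && R(x,t+1)\wedge E(x,y,t+1)\wedge\mathit{Open}(t)\to R(y,t)\\
&R(x,t)\wedge L(x,t)\wedge A(t)\to\mathit{Hit}(t) && \mathit{Hit}(t)\to\mathit{Hit}(t+1)\\
&\mathit{Hit}(t)\wedge G_1(t)\to\mathit{Out}(t) && G_2(t)\to\mathit{Out}(t)\\
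&\mathit{Open}(t)\to\mathit{Out}(t)
\end{aligned}
$$

If $\mathit{Open}(\tau)$ holds, so does $\mathit{Out}(\tau)$. Otherwise no rule carries information from $\tau+1$ to $\tau$. Hence each time point is definitive on arrival, and the two disciplines release answers at the same steps.

Call a history *simple* if each slice is $\{\mathit{Open}\}$ or $\{\mathit{Open},A\}$.

Suppose that $Q_1$ is not contained in $Q_2$. Take a simple history of length $n$ and a number $1\le j\le n$. Append a slice without $\mathit{Open}$ or $A$ that contains a counterexample to containment. Include in it an $\mathit{Edge}$-path of length $j$, with its ends marked $\mathit{First}$ and $\mathit{Last}$. Then $\mathit{Out}(n)$ holds exactly when $A(n-j)$ does. So the algorithm must keep all simple histories of equal length apart.

Consequently, finding two simple histories of equal length that lead to the same configuration proves containment. Such a pair can be searched for by simulation. If one existed for every contained pair $Q_1,Q_2$, containment would be recursively enumerable.

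There is therefore a contained pair for which the algorithm separates all $2^n$ simple histories of each length $n$. For that pair, $\mathit{Out}(\tau)$ holds exactly when $\mathit{Open}(\tau)$ or $G_2(\tau)$ holds. This depends only on the slice at $\tau$. ∎
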